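# Gaussian Transform Regression without an Interior Optimum: Sharp Rates and Generic Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spady and Stouli (2025) estimate conditional distributions by maximizing a concave likelihood over monotone Gaussian transforms, and state that their estimator has the usual sandwich limit under general misspecification. We show that this can fail: the pseudo-true parameter can lie on the boundary, with infinite information, throughout an open set of distributions. We then develop a theory that requires neither an interior optimum nor finite information. For every distribution with four moments, we bound the risk in finite samples with universal constants. Under bounded kurtosis the bound has the sharp order $p/n$ in the number $p$ of parameters. For spline dictionaries and almost every distribution, the estimator is asymptotically normal and efficient, with a covariance that need not be the sandwich, and the bootstrap is valid. For general dictionaries these conclusions hold in measure. "Almost every" cannot be replaced by "every".

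**Keywords:** Conditional distributions, misspecification, monotonicity, boundary parameters, infinite information, bootstrap.

## 1. Introduction

Conditional distribution, density and quantile functions are inputs to counterfactual analysis, control function methods and many other econometric procedures. Spady and Stouli (2025), henceforth SS, estimate all three from one concave likelihood. They model the Gaussian transform $\Phi^{-1}(F_{Y|X})$ as a linear combination of known functions that increases in the outcome. Their main inferential result, Theorem 4, states that moment and rank conditions alone make the estimator root-$n$ consistent and asymptotically normal, whether or not the model is correct.

Three difficulties stand in the way of so general a result. First, the log Jacobian is a weak barrier. With continuous covariates the Jacobian can vanish on a null set at finite cost, so the pseudo-true parameter can lie on the boundary. The proof in SS takes it to be interior. Second, on the boundary the information can be infinite, and the criterion then has no quadratic expansion. Third, flexible dictionaries are large, and fixed-dimensional expansions do not show how the error depends on their size.

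One approach to boundary problems maximizes a quadratic approximation over a tangent cone (Chernoff, 1954; Geyer, 1994; Andrews, 1999). Another passes the average score through the solution map of a perturbed population problem (King and Rockafellar, 1993; Davis, Drusvyatskiy and Jiang, 2024). The root-$n$ versions of both rely on square-integrable scores. In this paper we keep the estimator of SS and allow scores with only one moment. We show that the heavy-tailed part of the score never slows the estimator, and that it generically has no effect on the limit.

We make three contributions. First, we characterize the pseudo-true parameter and give counterexamples to Theorem 4(iii) of SS. One has uniform covariates and exponential heteroskedasticity, and it survives small perturbations.

Second, we prove a finite-sample bound of order $p/n$. Compared to SS, this establishes the root-$n$ rate at every distribution, uses no moment of the derivative of the dictionary, and allows $p=o(n)$.

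Third, we prove asymptotic normality, efficiency and bootstrap validity for almost every distribution. This is our main result, Theorem 4. Compared to generic normality results in stochastic optimization, it covers infinite information and a criterion that is not finite on any neighborhood of the optimum.

Section 2 describes the estimator and Section 3 its target. Section 4 gives the estimation and inference results, and Section 5 concludes. Proofs are in the Appendix.

## 2. Gaussian Transform Regression

Let $P$ be the law of a scalar outcome $Y$ and covariates $X$. Let $W(X)$ be a $K$-vector with first entry $1$, and $S(Y)$ a continuously differentiable $J$-vector with first entries $(1,Y)$. Put $T=W(X)\otimes S(Y)$ and $t=\partial_yT$. A coefficient $b$ gives the transform $g=b'T$, the conditional distribution function $\Phi(g)$ and the density $\phi(g)\,b't$.

The parameter set of SS and its closure are
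$$\Theta=\{b:\Pr[b't>0]=1\},\qquad \mathcal C=\{b:\Pr[b't\ge0]=1\}.$$
As in SS, they are treated as known. We use coordinates on the span of the cone $\mathcal C$, so that it has nonempty interior in $\mathbb R^p$, with $p\le JK$. Define
$$\ell(b)=-\tfrac12(b'T)^2+\log\frac{b't}{\|t\|},\qquad Q(b)=E[\ell(b)],\qquad \psi(b)=\frac{t}{b't}-(b'T)T.$$
Dividing by $\|t\|$ moves no maximizer and makes moments of $t$ unnecessary.

Write $E_n$ for sample averages, $\Sigma=E[TT']$ and $\Sigma_n=E_n[TT']$. The target and the estimator are
$$b^*=\arg\max_{b\in\mathcal C}Q(b),\qquad \hat b=\arg\max_{b\in\mathcal C}E_n[\ell(b)].$$
When $\Sigma_n$ is nonsingular, $\hat b$ exists, is unique, and equals the maximizer over $\Theta$ whenever that exists. Otherwise we give it a fixed value.

**Assumption 1.** The data are i.i.d., $E\|T\|^4<\infty$, and $\Sigma$ is nonsingular.

Put $w=t/(b^{*\prime}t)$ and $\psi=\psi(b^*)$. Under Assumption 1 and $E\|t\|^2<\infty$, Theorem 4(iii) of SS asserts that
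$$\sqrt n(\hat b-b^*)\to_dN(0,\Gamma^{-1}\Psi\Gamma^{-1}),\qquad \Gamma=-\Sigma-E[ww'],\quad\Psi=E[\psi\psi'].\tag{2.1}$$

Our Theorems 1–3 use only Assumption 1. Theorem 4 and Corollary 1 also use a nondegeneracy condition.

**Assumption 2.** For each $b\in\Theta$, $h'\psi(b)=0$ almost surely implies $h=0$.

*Remark 1.* Assumption 2 holds if $Y$ has conditional support $\mathbb R$ and $S$ is polynomial on some interval. This includes splines, and any $S$ whose nonlinear entries have compactly supported derivatives. Indeed, let $k=h'T$ and $g=b'T$. Then $h'\psi(b)=0$ gives $\partial_yk=kg\,\partial_yg$ for almost all $x$ and all $y$, so $k=c(x)e^{g^2/2}$. On the interval, $k$ is a polynomial and $g$ is a nonconstant polynomial. Hence $c(x)=0$ and $h=0$.

## 3. Pseudo-True Representations under Misspecification

### 3.1. Characterization

We study $b^*$ through the response map
$$\beta(\xi)=\arg\max_{b\in\mathcal C}\{Q(b)+\xi'b\},\qquad \xi\in\mathbb R^p,$$
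for which $\beta(0)=b^*$. Let $\mathcal C^+=\{\lambda:\lambda'c\ge0\text{ for all }c\in\mathcal C\}$ and $\rho(x)=x-\log(1+x)$.

**Theorem 1.** *Under Assumption 1, $\beta$ is well defined and Lipschitz. We have $b=\beta(\xi)$ if and only if $b\in\Theta$, $w_\xi\equiv t/(b't)$ is integrable, and*
$$\lambda_\xi\equiv-E[\psi(b)]-\xi\in\mathcal C^+,\qquad\lambda_\xi'b=0.\tag{3.1}$$
*In that case, for $b+h\in\mathcal C$,*
$$D_\xi(h)\equiv Q(b)-Q(b+h)-\xi'h=\lambda_\xi'h+\tfrac12h'\Sigma h+E[\rho(h'w_\xi)],\tag{3.2}$$
*and the three terms on the right are nonnegative.*

We set $D_\xi(h)=\infty$ if $b+h\notin\mathcal C$, and omit the subscript when $\xi=0$. Existence and uniqueness of $b^*$ is Theorem 2 of SS. What matters here is that the score has one moment, and that its mean $-\lambda$ need not vanish. The same weakness of a logarithmic barrier is known in multidimensional spectral estimation (Lang and McClellan, 1982).

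### 3.2. Two counterexamples

In both examples $S=(1,Y)'$, so $b'T=\alpha'W+(\gamma'W)Y$. The variable $\varepsilon$ is standard normal and independent of $X$. All hypotheses of Theorem 4 of SS hold.

**Example 1 (a non-normal limit).** Let $X$ have density $9x^8$ on $[0,1]$, $W=(1,X)'$ and $Y=\varepsilon/X$. The model is correct, with $b^{*\prime}T=XY$ and $\lambda=0$. The matrices $\Gamma$ and $\Psi$ are finite, and the sandwich is positive definite by Remark 1. But every $b\in\mathcal C$ has $\gamma_0\ge0=\gamma_0^*$, so (2.1) is false.

**Example 2 (infinite information on an open set).** Let $X$ be uniform on the unit disc, $W=(1,X_1,X_2)'$ and $Y=e^{3X_1}\varepsilon$. Then $\mathcal C=\{\gamma_0\ge\|(\gamma_1,\gamma_2)\|\}$. The variable $Z=1-X_1$ has density $(2/\pi)\sqrt{z(2-z)}$, so $E[Z^{-1}]=2$ and $E[Z^{-2}]=\infty$.

Try $b'T=cZY$ with $c=E[Z^2Y^2]^{-1/2}$. The multiplier in (3.1) has $\alpha$-block zero and $\gamma$-block $\lambda_0(1,1,0)'$, where
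$$\lambda_0=c\,\{E[ZY^2]-2E[Z^2Y^2]\}.$$
The ratio $E[Z^2Y^2]/E[ZY^2]$ is the mean of a density proportional to $z^{3/2}e^{-6z}(2-z)_+^{1/2}$. The last factor is nonincreasing, so this ratio is at most the Gamma mean $5/12$. Thus $\lambda_0>0$, condition (3.1) holds, and $b=b^*$. Since $E[Z^{-2}]=\infty$, neither $\Gamma$ nor $\Psi$ exists.

Now let $\bar P$ have density within $\epsilon$ of one with respect to $P$. Its pseudo-true value $\bar b$ tends to $b^*$ as $\epsilon\to0$ (Section A.2). Rotation invariance and convexity give $E[1/\gamma'W]\le2/\gamma_0$ on $\Theta$. So the $\gamma_0$-entry of the multiplier of $\bar P$ is at least
$$\bar E[Y\,\bar b'T]-2(1+\epsilon)/\bar\gamma_0\longrightarrow\lambda_0>0.$$
For small $\epsilon$, $\bar b$ is therefore on the boundary. Then $\bar\gamma'W$ is a multiple of a rotation of $Z$, and the information is again infinite.

*Remark 2.* SS compute their estimator by imposing monotonicity only at the sample points, which amounts to solving $E_n[\psi(b)]=0$. This does not restore (2.1). Take $Y=\varepsilon/X^2$ in Example 1. Then $b^{*\prime}T=cXY$ with $c^2=7/9$, and the $\gamma_0$-entry of $\lambda$ is $1/(24c)$. Since $E\|w\|^2<\infty$, we have $\max_i\|w_i\|=o_p(\sqrt n)$. Hence $E_n[\psi(b)]\to_p-\lambda\ne0$ uniformly on every ball of radius $O(n^{-1/2})$ around $b^*$. The relaxed estimator is not even root-$n$ consistent.

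## 4. Estimation and Inference

### 4.1. Finite-sample risk

On $(0,\infty)$ use the metric $d(x,y)=|x-y|/(x+y)=\tanh(|\log(x/y)|/2)$. The loss
$$d_n(b,c)^2=(b-c)'\Sigma_n(b-c)+E_n[d(b't,c't)^2]$$
measures the error in the transform and the relative error in the Jacobian. Let $v=E[(b^{*\prime}T)^2\,T'\Sigma^{-1}T]$ and $\mathcal E_n=\{\Sigma_n\succeq\Sigma/2\}$.

**Theorem 2.** *Under Assumption 1, for all $n$ and $p$,*
$$\big(E[d_n(\hat b,b^*)^2\,1_{\mathcal E_n}]\big)^{1/2}\le\frac{20\sqrt p+\sqrt{2v}}{\sqrt n}.$$
*In particular, $\hat b-b^*=O_p(n^{-1/2})$ for every fixed $P$ and dictionary.*

Neither the information nor the distance to the boundary enters the bound. Suppose that $E(u'T)^4\le\kappa(u'\Sigma u)^2$ for all $u$. Since (3.1) gives $b^{*\prime}\Sigma b^*=1$, we have $v\le\kappa p$. By Oliveira (2016), there is a universal $c>0$ such that $\Pr[\mathcal E_n]\ge1-2e^{-cn/\kappa}$ when $p\le cn/\kappa$. For bounded $\kappa$ and $p=o(n)$, the transform and the distribution function therefore have squared $L^2(P)$ error $O_p(p/n)$.

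This order is sharp. At an interior point where the information equality holds, $n\,d_n(\hat b,b^*)^2$ is asymptotically at least $\chi^2_p/4$.

### 4.2. Asymptotic distribution

From now on the dictionary is fixed. The directions of finite information form the subspace
$$V=\{h:E(h'w)^2<\infty\}.$$
Let $\Pi$ be the orthogonal projection onto $V$, and write $h^\perp=h-\Pi h$. The influence of the remaining directions is measured by
$$\tau_n=\sup\big\{\,nE[\min\{(w'h^\perp)^2,1\}]:\ nD(h)\le1\big\}.$$
Call $P$ *regular* if $\tau_n\to0$ and $\beta$ is differentiable at zero. Denote the derivative by $H$.

For the bootstrap, let $\hat b^\omega$ maximize $E_n[\omega\,\ell(b)]$ over $\mathcal C$. The weights $\omega_i$ are i.i.d. standard exponential and independent of the data.

**Theorem 3.** *Let Assumption 1 hold.*

*(i) If $\tau_n\to0$, then $\hat b=\beta\big(\Pi(E_n\psi-E\psi)\big)+o_p(n^{-1/2})$.*

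*(ii) If $P$ is regular, then $H\psi$ has mean zero and finite covariance $\Xi$, and*
$$\sqrt n(\hat b-b^*)=\sqrt n\,E_n[H\psi]+o_p(1)\to_dN(0,\Xi).\tag{4.1}$$
*The law of $\sqrt n(\hat b^\omega-\hat b)$ given the data converges weakly to $N(0,\Xi)$ in probability.*

*(iii) If $P$ is regular, then $b^*$ is pathwise differentiable, with efficient influence function $H\psi$, relative to a tangent space dense in $L^2_0(P)$. Hence $\hat b$ is efficient.*

*Parts (i) and (ii) also hold along any subsequence on which $\tau_n\to0$.*

If $b^*$ is interior, then $w$ is bounded, $\tau_n=0$ and $H=-\Gamma^{-1}$. So (4.1) contains the result of SS in the case that their argument covers. In general $H\lambda=0$, so $\Xi$ is singular whenever $\lambda\neq0$.

Part (i) also gives the limit in Example 1. There $\tau_n=0$, and $nD(u/\sqrt n)\to-u'\Gamma u/2$ uniformly on bounded subsets of the half-space $\{u_{\gamma_0}\ge0\}$. Hence $\sqrt n\,\hat\gamma_0$ converges to the positive part of a nondegenerate normal variable.

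### 4.3. Normality for almost every distribution

We define "almost every" through random perturbations of an arbitrary law, in the spirit of Hunt, Sauer and Yorke (1992). Let $a_1,a_2,\dots$ be Borel functions of $(T,t)$ with $\sum_j\|a_j\|_\infty\le1/2$. We require that, for each open $O\subset\mathbb R^{2p}$, only the zero finite signed measure on $O$ annihilates all the $a_j$ with compact support in $O$. Nonzero multiples of the indicators of all bounded rational boxes are an example.

Given $P_0$, put
$$dP_\theta\propto\Big(1+\sum_j\theta_ja_j\Big)dP_0,\qquad\theta\in(-1,1)^{\mathbb N},$$
and let $\nu$ be the product of uniform laws. The perturbations may be as small as we wish.

Let $R_n$ be the remainder in (4.1), and $B_n$ the bounded Lipschitz distance between the bootstrap law and $N(0,\Xi)$. Set $r_n(P)=E[\min\{\|R_n\|,1\}+B_n]$. This is defined whenever $H$ exists, by Lemma 1 below.

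**Theorem 4.** *Let $P_0$ satisfy Assumptions 1–2.*

*(i) For every dictionary, $H$ exists at $P_\theta$ for $\nu$-almost every $\theta$, and $\int r_n(P_\theta)\,d\nu(\theta)\to0$.*

*(ii) If $\mathcal C$ is a countable union of $C^2$ submanifolds, then $P_\theta$ is regular for $\nu$-almost every $\theta$. At all these laws $\hat b$ is asymptotically normal and efficient, and the bootstrap is consistent.*

Part (ii) applies whenever $t$ is continuous and piecewise polynomial, with finitely many semialgebraic pieces and a semialgebraic support for $(Y,X)$. The cone $\mathcal C$ is then semialgebraic by the Tarski–Seidenberg theorem, and hence a finite union of smooth manifolds. This includes the Spline-Spline models of SS on boxes, balls or finite covariate sets.

It also includes Example 2. Near that law, almost every distribution gives a normal limit, although the sandwich exists for none of them. Example 1 shows that exceptional laws do occur.

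### 4.4. Estimation of distributional regression functions

Fix $x$ such that $b'T(x,\cdot)$ is nondecreasing for all $b\in\mathcal C$. Fix $y$ such that $g_y\equiv b^{*\prime}t(x,y)>0$, and put $g=b^{*\prime}T(x,y)$. Consider the distribution function at $y$, the density at $y$, and the quantile of order $\Phi(g)$. As functions of $b$, their gradients at $b^*$ are
$$\phi(g)\,T(x,y),\qquad\phi(g)\{t(x,y)-g\,g_y\,T(x,y)\},\qquad-T(x,y)/g_y.\tag{4.2}$$

**Corollary 1.** *Let Assumptions 1–2 hold and let $P$ be regular. For each gradient $q$ in (4.2), the corresponding plug-in estimator is root-$n$ asymptotically normal with variance $q'\Xi q>0$. Bootstrap percentile intervals have asymptotically exact coverage.*

Singularity of $\Xi$ is therefore harmless for these three functions. The user need not know which constraints bind or whether the information is finite.

### 4.5. Comparison with related results

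Hothorn, Möst and Bühlmann (2018) prove asymptotic normality for transformation models under classical regularity conditions.

The covariance in (4.1) has the form known in stochastic optimization (King and Rockafellar, 1993). Its optimality there is due to Duchi and Ruan (2021) and Davis, Drusvyatskiy and Jiang (2024). The latter paper is the closest to ours. It assumes a smooth solution map, and square-integrable gradients and Hessians near the solution. The smoothness holds for generic linear perturbations of semialgebraic problems (Drusvyatskiy, Ioffe and Lewis, 2016). Brunel (2025) allows nonsmooth convex losses that are finite on an open set containing the constraint set. These hypotheses fail throughout the neighborhood in Example 2. Moreover, $Q$ need not be semialgebraic even when $\mathcal C$ is.

Rates $p/n$ are known for bounded exp-concave losses (Koren and Levy, 2015; Puchkin and Zhivotovskiy, 2023), and in Hellinger distance for mixtures of arbitrary densities (Compton et al., 2026). Our loss is unbounded and our densities do not form a convex set. The proof of Theorem 2 uses leave-one-out stability and leverages, as in Forster and Warmuth (2002) and Koren and Levy (2015). It also uses a bounded likelihood-ratio transform familiar from convex models (Patilea, 2001).

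## 5. Conclusion

With monotonicity imposed on the whole support, the Gaussian transform estimator attains the parametric rate under Assumption 1 alone. It is generically normal and efficient, and the bootstrap then remains valid where the sandwich formula fails. Our distributional results are for a fixed dictionary and are not uniform in $P$. We do not know whether Theorem 4(ii) holds without its condition on $\mathcal C$.

## Appendix A. Proofs of Theorems 1–2

### A.1. Definitions and notation

Except in the proof of Corollary 1, we normalize $\|t\|=1$. By separability, $t\in\mathcal C^+$ almost surely. Hence $c't$ is bounded away from zero for each interior point $c$ of $\mathcal C$. Multiplying $T$ by a constant, we assume $\Sigma\succeq I$ for all laws under consideration.

### A.2. Proof of Theorem 1

The function $Q$ is strongly concave, upper semicontinuous by Fatou's lemma, and finite on the interior of $\mathcal C$. Also $Q(b)\le\log\|b\|-\|b\|^2/2$. So $b=\beta(\xi)$ exists and is unique, and $Q(b)>-\infty$ gives $b\in\Theta$.

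Compare $b$ with $b+sc$ for $c\in\mathcal C$. As $s\downarrow0$, $s^{-1}\log(1+sc'w_\xi)$ increases to $c'w_\xi$. Hence
$$E[c'w_\xi]\le c'(\Sigma b-\xi).\tag{A.1}$$
Taking $c$ interior shows that $w_\xi$ is integrable, and then (A.1) says that $\lambda_\xi\in\mathcal C^+$. Differentiating along the ray through $b$ gives $\lambda_\xi'b=0$.

Identity (3.2) follows by expansion. Its terms are nonnegative under (3.1), which proves the converse and gives $D_\xi(h)\ge\|h\|^2/2$. Adding this inequality for two values of $\xi$ shows that $\beta$ is 1-Lipschitz. *Q.E.D.*

We record three consequences. First, $E\|w_\xi\|$ is locally bounded in $\xi$, by (A.1). Second, $\beta$ is the gradient of the convex function $\Lambda(\xi)=\max_{\mathcal C}\{Q(b)+\xi'b\}$.

Third, $\beta(\xi)$ is continuous in $P$. Let $\bar P$ have density within $\epsilon\le1/2$ of one, with maximizer $\bar b$. Then
$$\tfrac12\|\bar b-b\|^2\le D_\xi(\bar b-b)\le\epsilon\,\{E|\ell(b)|+E|\ell(\bar b)|\}.$$
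The braces stay bounded, because $\bar b$ is bounded, $\ell(\bar b)\le\log\|\bar b\|$, and $\bar E[\ell(\bar b)]$ is bounded below.

### A.3. Proof of Theorem 2

The statement is invariant under linear changes of coordinates. So take $\Sigma=I$, which gives $\|b^*\|=1$. Write $\|h\|_n^2=h'\Sigma_nh$. Let $\tilde b$ minimize
$$\frac n2\|b\|^2-\sum_{j=1}^n\log(b't_j)$$
over $\mathcal C$. Let $b_i$ minimize the same function with the $i$th logarithm removed. All these vectors have norm at most one.

*Step 1. Stability.* Fix $i$ and put $x_j=(b_i-\tilde b)'t_j/(\tilde b't_j)\ge-1$ and $s_i=-x_i\le1$. Adding the variational inequalities for $\tilde b$ and $b_i$ gives
$$n\|b_i-\tilde b\|^2+\sum_{j\ne i}\frac{x_j^2}{1+x_j}\le s_i.$$
Thus $s_i\ge0$. Also $x_j^2\le1+x_j$, and so $x_j<2$, for $j\ne i$. It follows that $\sum_jx_j^2\le3s_i+s_i^2\le4s_i$.

The vector $(x_j)$ lies in the column space of the matrix with rows $t_j'/(\tilde b't_j)$. This matrix does not depend on $i$. Let $q_1,\dots,q_n$ be the diagonal of the orthogonal projection onto that space. Then $s_i^2\le q_i\sum_jx_j^2\le4q_is_i$ and $\sum_iq_i\le p$. By exchangeability,
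$$E[s_1]\le4p/n,\qquad\|b_1-\tilde b\|^2\le s_1/n\le1/n.\tag{A.2}$$

*Step 2. Risk of $\tilde b$.* Let $y=\tilde b-b^*$, $r_i=\tilde b'w_i$ and $\chi(r)=2(r-1)/(r+1)$. For $r>0$ and $0\le s\le1$, direct calculation gives
$$1-\frac1r+d(r,1)^2\le\chi(r)\le\chi((1-s)r)+4s\le(1-s)r-1+4s.$$
The variational inequality for $\tilde b$, evaluated at $b^*$, is $\tilde b'y\le E_n[1-1/r]$. Also $(1-s_i)r_i-1=(b_i-b^*)'w_i$. Hence
$$\tilde b'y+E_n[d(r,1)^2]\le\frac1n\sum_i\{(b_i-b^*)'w_i+4s_i\}.$$
The vector $b_i$ is independent of $w_i$, and $E[w]=b^*-\lambda$. So (3.1) gives $E[(b_i-b^*)'w_i]\le E[(b_i-b^*)'b^*]$. Taking expectations, subtracting $E[b^{*\prime}y]$ and using (A.2),
$$E\|y\|^2+E\,E_n[d(r,1)^2]\le E\|b_1-\tilde b\|+4E[s_1]\le18p/n.\tag{A.3}$$

Next write $y'T_1=(b_1-b^*)'T_1+(\tilde b-b_1)'T_1$. Independence, (A.2) and (A.3) give
$$(E\|y\|_n^2)^{1/2}\le\sqrt{18p/n}+\sqrt{1/n}+\sqrt{p/n}\le\sqrt{40p/n}.$$
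Therefore $E[d_n(\tilde b,b^*)^2]\le58p/n$.

*Step 3. Comparison with $\hat b$.* Let $z=\hat b-\tilde b$ and $\zeta=(\Sigma_n-I)b^*$, so that $E\|\zeta\|^2\le v/n$. Adding the variational inequalities for $\hat b$ and $\tilde b$ gives
$$\|z\|_n^2+E_n\Big[\frac{(z't)^2}{(\hat b't)(\tilde b't)}\Big]\le z'(y-\zeta)-z'\Sigma_ny.$$
The left side is at least $d_n(\hat b,\tilde b)^2$. On $\mathcal E_n$ we have $\|z\|\le\sqrt2\|z\|_n$, and hence
$$d_n(\hat b,\tilde b)\le\sqrt2\|y\|+\sqrt2\|\zeta\|+\|y\|_n.$$
The triangle inequality and $6+\sqrt{40}+\sqrt{58}<20$ give the bound. For fixed $P$ and dictionary, $\Pr[\mathcal E_n]\to1$, which gives the last claim. *Q.E.D.*

## Appendix B. Proofs of Theorem 3 and Corollary 1

### B.1. Auxiliary results

The objects $V$, $\Pi$, $\tau_n$ and $H$ have obvious versions at any $\xi$. We omit $\xi$ when it is fixed. Define the finite, even, convex function
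$$\Delta(h)=|\lambda'h|+\tfrac12h'\Sigma h+E[\rho(|h'w|)].$$
Let $b=\beta(\xi)$ and $0<\delta<1$. From $\rho(x)=x^2\int_0^1r(1+rx)^{-1}dr$ we get
$$\Delta\le D,\qquad D\le\frac2\delta\Delta\ \text{ on }(1-\delta)(\mathcal C-b),\qquad\Delta(sh)\le s^2\Delta(h)\ \text{ for }s\ge1.\tag{B.1}$$
The second bound uses $h'w\ge\delta-1$ on that set. The third and convexity give $\Delta(h_1+h_2)\le2\Delta(h_1)+2\Delta(h_2)$.

**Lemma 1.** *(a) For each $M$, $\sup\{\sqrt n\|h^\perp\|:nD(h)\le M\}\to0$.*

*(b) If $H$ exists, then it is symmetric, $H\lambda=0$, and its range lies in $V$.*

*(c) If $H$ exists, and $h(s)=su+o(s)$ with $D(h(s))=O(s^2)$ as $s\downarrow0$, then $u$ is in the range of $H$.*

*Proof.* (a) If $nD(h_n)\le M$, then $\sqrt nh_n$ is bounded. By Fatou's lemma, each limit point $u$ has $E(u'w)^2\le2M$, so $u\in V$.

(b) The matrix $H$ is a second derivative of $\Lambda$, so it is symmetric. By (3.1), $\beta(\xi-s\lambda)=\beta(\xi)$ for $s\ge0$, so $H\lambda=0$. The vectors $h_n=\beta(\xi+\eta/\sqrt n)-\beta(\xi)$ satisfy $nD(h_n)\le\sqrt n\,\eta'h_n\le\|\eta\|^2$. Thus $H\eta\in V$ by (a).

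(c) Let $H\eta=0$. Then
$$\sup_h\{\pm s\eta'h-D(h)\}=\Lambda(\xi\pm s\eta)-\Lambda(\xi)\mp s\eta'\beta(\xi)=o(s^2).$$
Inserting $h(\epsilon s)$ gives $\epsilon|\eta'u|\le C\epsilon^2$ for all $\epsilon>0$. So $u$ is orthogonal to the kernel of $H$. *Q.E.D.*

**Lemma 2.** *Let $a$ be a bounded random vector that vanishes outside a set on which $T$ and $w$ are bounded. For small $\vartheta$, put $c_\vartheta=1+\vartheta'E[a]$. Let $\beta_\vartheta$ be the response map of the law $c_\vartheta^{-1}(1+\vartheta'a)\,dP$. Then $B(b)=E[\psi(b)a']$ is smooth near $b^*$, and for small $\xi$,*
$$\beta_\vartheta\big(c_\vartheta^{-1}\{\xi-B(\beta(\xi))\vartheta\}\big)=\beta(\xi),\tag{B.2}$$
*with multiplier $\lambda_\xi/c_\vartheta$.*

*Proof.* Where $a\ne0$, $b't$ is bounded away from zero for $b$ near $b^*$. This gives smoothness. The mean score under the new law is $c_\vartheta^{-1}\{E[\psi(b)]+B(b)\vartheta\}$. Now check (3.1). *Q.E.D.*

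### B.2. Proof of Theorem 3

**Part (i).** We treat $\omega\equiv1$ and exponential weights together. Put
$$F_n(h)=nE_n[\omega\{\ell(b^*)-\ell(b^*+h)\}],\qquad\bar F_n(h)=nD(h)-\sqrt n\,h'G_n,$$
where $G_n=\sqrt n\,\Pi(E_n[\omega\psi]-E\psi)$. The sequence $G_n$ is tight because $\Pi\psi$ is square integrable. Let $\hat h$ minimize $F_n$ over $\mathcal C-b^*$. The minimizer of $\bar F_n$ is $h^\circ=\beta(G_n/\sqrt n)-b^*$. We show that $\sqrt n(\hat h-h^\circ)\to_p0$.

Fix $R\ge1$ and $0<\delta\le1/40$, and let $M=32R^2$. The set
$$\mathcal S_n=\{h\in\mathcal C-b^*:n\Delta(h)\le M\}$$
is a convex body containing zero, and $n\|h\|^2\le2M$ on it.

*Step 1. Pointwise approximation.* Let $h=h_n\in(1-\delta)\mathcal S_n$ be nonrandom, so that $nD(h)\le2M/\delta$. Put $x=h'w\ge\delta-1$ and $z=h'\Pi w$. Then $F_n(h)-\bar F_n(h)$ is the centered sum of $n$ copies of
$$\omega\big[(b^{*\prime}T)\,T'h^\perp+\tfrac12(h'T)^2-\{\log(1+x)-z\}\big].$$
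The first term contributes $o_p(1)$ by Lemma 1(a) and $E\|T\|^4<\infty$. The second does so by the law of large numbers. For the third it suffices to show that
$$nE[\{\log(1+x)-z\}^2]\to0.\tag{B.3}$$

By convexity of $D$,
$$nE[\min\{(x-z)^2,1\}]\le(2M/\delta)^2\tau_n\to0.$$
Also $nz^2\le2M\|\Pi w\|^2$, which is integrable. So the event $A_n=\{|z|\le1/4,\ |x-z|\le1/4\}$ has $n\Pr[A_n^c]\to0$.

On $A_n$ we have $|\log(1+x)-z|\le2|x-z|+2z^2$. This part of (B.3) vanishes by the last display and dominated convergence. Off $A_n$, we have $nE[z^2;A_n^c]\to0$. For each $\epsilon>0$ there is $C$ such that $\log^2(1+x)\le\epsilon\rho(x)+C$ for $x\ge\delta-1$. Hence $\limsup nE[\log^2(1+x);A_n^c]\le2M\epsilon/\delta$. This proves (B.3).

*Step 2. Uniform approximation.* By John's theorem, there are $c_n$ and a centered ellipsoid $\mathcal B_n$ with $c_n+\mathcal B_n\subset\mathcal S_n\subset c_n+p\mathcal B_n$. For $h\in\mathcal S_n$ put
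$$h^\delta=(1-2\delta)h+2\delta\,(c_n/2).$$
Then $h^\delta+\delta\mathcal B_n\subset(1-\delta)\mathcal S_n$. The set of all $h^\delta$ is covered by a number, depending only on $p$ and $\delta$, of sets $h_j^\delta+(\delta/2)\mathcal B_n$.

Map each $h_j^\delta+\delta\mathcal B_n$ affinely onto the unit ball. There the convex functions $nD$ are uniformly bounded, so they converge locally uniformly in the interior along subsequences. By Step 1, the convex functions $F_n(h)+\sqrt nh'G_n$ converge pointwise in probability to the same limits. For convex functions on an open set, such convergence is uniform on compact subsets (Pollard, 1991). Therefore
$$\epsilon_n\equiv|F_n-\bar F_n|(c_n/2)+\sup_{h\in\mathcal S_n}|F_n-\bar F_n|(h^\delta)\to_p0.$$

Work on the event $\|G_n\|\le R$. There $\sqrt n|h'G_n|\le M/4$ on $\mathcal S_n$, and (B.1) gives $\bar F_n(c_n/2)\le3M$. By convexity, for $h\in\mathcal S_n$,
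$$\begin{aligned}\bar F_n(h^\delta)&\le(1-2\delta)F_n(h)+6\delta M+\epsilon_n,\\ F_n(h^\delta)&\le(1-2\delta)\bar F_n(h)+6\delta M+\epsilon_n.\end{aligned}\tag{B.4}$$

*Step 3. Localization.* Suppose that $\hat h\notin\mathcal S_n$. Then some $h$ on the segment from $0$ to $\hat h$ has $n\Delta(h)=M$ and $F_n(h)\le0$. By (B.1),
$$nD(h^\delta)\ge\tfrac12n\Delta((1-2\delta)h)-n\Delta(\delta c_n)\ge M/2-3\delta M.$$
So $\bar F_n(h^\delta)\ge M/4-3\delta M$, and (B.4) forces $\epsilon_n\ge M/40$. The probability of this tends to zero.

*Step 4. Comparison of minimizers.* We have $nD(h^\circ)\le\sqrt n\,G_n'h^\circ\le R^2$. So $h^\circ\in\mathcal S_n$, and $\mu\equiv\bar F_n(h^\circ)\in[-M/4,0]$. When $\hat h\in\mathcal S_n$, both inequalities in (B.4) and $F_n(\hat h)\le F_n((h^\circ)^\delta)$ give
$$\bar F_n(\hat h^\delta)\le(1-2\delta)^2\mu+12\delta M+2\epsilon_n\le\mu+13\delta M+2\epsilon_n.$$
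By strong convexity, $n\|\hat h^\delta-h^\circ\|^2\le26\delta M+4\epsilon_n$. Also $\sqrt n\|\hat h^\delta-\hat h\|\le3\delta\sqrt{2M}$. Let $n\to\infty$, then $\delta\to0$, and then $R\to\infty$.

**Part (ii).** By Lemma 1(b), $H\Pi=H$ and $E[H\psi]=-H\lambda=0$. Part (i) and differentiability give $\sqrt n\,\hat h=\sqrt n\,E_n[\omega H\psi]+o_p(1)$. This proves (4.1), and also
$$\sqrt n(\hat b^\omega-\hat b)=\sqrt n\,E_n[(\omega-1)H\psi]+o_p(1).$$
The multipliers $\omega_i-1$ have mean zero and variance one. Given the data, the leading term therefore converges weakly to $N(0,\Xi)$ almost surely (van der Vaart and Wellner, 1996, Lemma 2.9.5). The remainder is conditionally negligible in probability by Markov's inequality. All these arguments apply along subsequences.

**Part (iii).** Take $a$ in Lemma 2 scalar with mean zero. Such functions form a dense subspace of $L_0^2(P)$. For small $\vartheta$, the contraction $\xi\mapsto B(\beta(\xi))\vartheta$ has a fixed point $\xi_\vartheta=\vartheta E[\psi a]+O(\vartheta^2)$. By (B.2),
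$$\beta_\vartheta(0)=\beta(\xi_\vartheta)=b^*+\vartheta E[H\psi\,a]+o(\vartheta).$$
So $H\psi$ is the efficient influence function. An estimator that is asymptotically linear with this influence function is efficient (van der Vaart, 1998, Lemma 25.23). *Q.E.D.*

### B.3. Proof of Corollary 1

The gradients (4.2) follow from the chain rule and the implicit function theorem. The delta method applies to the estimator and to its bootstrap version. It remains to show that $q'\Xi q=E[\{(Hq)'\psi\}^2]$ is positive. By Assumption 2, it suffices that $Hq\ne0$.

Let $\iota$ be the intercept direction, so that $\iota'T=1$, $\iota't=0$ and $\pm\iota\in\mathcal C$. Then $D(s\iota)=s^2/2$ and $D(sb^*)=s^2/2+\rho(s)$. By Lemma 1(c), $\iota$ and $b^*$ are in the range of $H$.

For the first and third gradients, $\iota'q\ne0$. For the second, $\iota'q=-\phi(g)gg_y$ and $b^{*\prime}q=\phi(g)g_y(1-g^2)$, which cannot both vanish. *Q.E.D.*

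## Appendix C. Proof of Theorem 4

We first study linear tilts $\xi$ for a fixed law, and then convert them into perturbations of the law.

All quantities below are Borel in $\xi$ and $\theta$. Indeed, response maps are continuous by Section A.2, and
$$\Pi=\lim_{\epsilon\downarrow0}\lim_{N\to\infty}\big(I+\epsilon E[ww';\|w\|\le N]\big)^{-1}.$$
The set $\{nD\le1\}$ is convex with nonempty interior, so the suprema over it may be restricted to rational points.

### C.1. Linear tilts for a general dictionary

**Lemma 3.** *The map $\beta$ is differentiable at almost every $\xi$, and $\tau_n(\xi)\to0$ in Lebesgue measure on bounded sets.*

*Proof.* The first claim is Rademacher's theorem. For the second, define the random variable
$$m_n(\xi)=\sup\{\min(|h'w_\xi|,1):nD_\xi(h)\le1\}.$$
We claim that for all $n$, $N$ and $R$,
$$\int_{\|\xi\|\le R}nE[m_n(\xi)^2;\|w_\xi\|>N]\,d\xi\le72\int_{\|\xi\|\le2R+1}E[\|w_\xi\|;\|w_\xi\|>N]\,d\xi.\tag{C.1}$$

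*Step 1. Reduction to a line.* Fix a unit vector $t\in\mathcal C^+$ and $\xi_0\perp t$, and let $\xi=\xi_0+xt$. The convex function $\varphi(x)=\Lambda(\xi_0+xt)$ has the nonnegative, nondecreasing derivative $f(x)=t'\beta(\xi)$. For this value of $t$, $\|w_\xi\|=1/f(x)$. With $\varphi^*$ the convex conjugate, put
$$G(x,y)=\varphi(x)+\varphi^*(y)-xy\ge0.$$

Let $b=\beta(\xi)+h\in\mathcal C$ and $y=t'b$. For every $\bar x$ we have $\varphi(\bar x)\ge Q(b)+\xi_0'b+\bar xy$. Thus $\varphi^*(y)\le-Q(b)-\xi_0'b$, and so
$$G(x,f(x)+t'h)\le D_\xi(h).$$

Suppose that $f(x)>0$. The function $G(x,\cdot)$ is convex and vanishes at $f(x)$. It is therefore at most $1/n$ on an interval with endpoint $f(x)$ and length $m_nf(x)/2$. This interval lies in $[f(x)/2,3f(x)/2]$, so
$$m_n^2\le18\int_{f(x)/2}^\infty|y-f(x)|\,1\{G(x,y)\le1/n\}\,\frac{dy}{y^2}.\tag{C.2}$$

*Step 2. Integration.* For $y$ with $\varphi^*(y)<\infty$, the function $G(\cdot,y)$ is nonnegative and convex, with derivative $f(x)-y$. Its total variation on $\{G\le1/n\}$ is at most $2/n$. That is,
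$$\int|y-f(x)|\,1\{G(x,y)\le1/n\}\,dx\le2/n.$$
Integrate (C.2) in $x$ and use monotonicity of $f$. With $1/0=\infty$,
$$n\int_{-R}^Rm_n^2\,1\{0<f<1/N\}\,dx\le\frac{72\cdot1\{f(-R)<1/N\}}{f(-R)}\le72\int_{-R-1}^{-R}\frac{1\{f<1/N\}}{f}\,dx.$$
Now integrate over $\xi_0\perp t$ with $\|\xi_0\|\le R$, and take expectations over $t$. Since $\beta(\xi)\in\Theta$ for every $\xi$, Tonelli's theorem gives (C.1).

*Step 3. Conclusion.* The right side of (C.1) does not depend on $n$. It tends to zero as $N\to\infty$ by dominated convergence, because $E\|w_\xi\|$ is locally bounded. Splitting at $\|w\|=N$ and using $n\|h\|^2\le2$ gives
$$\tau_n\le N^2\sup_{nD(h)\le1}n\|h^\perp\|^2+2nE[m_n^2;\|w\|>N]+4E[\|\Pi w\|^2;\|w\|>N].$$
For large $N$, the last two terms are small in measure, uniformly in $n$. For fixed $N$, the first tends to zero at each $\xi$ by Lemma 1(a). *Q.E.D.*

### C.2. Linear tilts for a piecewise smooth cone

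**Lemma 4.** *If $\mathcal C$ is a countable union of $C^2$ submanifolds, then $\tau_n(\xi)\to0$ for almost every $\xi$.*

*Proof.* It suffices to consider $\xi\in\beta^{-1}(\mathcal M)$ for one $k$-dimensional manifold $\mathcal M\subset\mathcal C$. After a countable subdivision, some linear map $\pi:\mathbb R^p\to\mathbb R^k$ is injective on $\mathcal M$ and on its tangent spaces. Let $b=\beta(\xi)$, and let $L$ be the tangent space at $b$.

*Step 1. Tangent directions have finite information.* For $u\in L$ there is a curve $h(s)=su+O(s^2)$, $|s|\le s_0$, with $b+h(s)\in\mathcal C$. Since $\lambda'h(s)\ge0$ for both signs of $s$, we get $\lambda\perp L$. Since $h(s)'w\ge-1$ for both signs,
$$|s|\,|u'w|\le1+Cs^2\|w\|,\qquad|s|\le s_0.$$
As in the inequality of Glaeser (1963), choose $s=s_0(1+\|w\|)^{-1/2}$. This gives $(u'w)^2\le C'(1+\|w\|)$, so $L\subset V$.

Since $\rho(|x|)\le\min(x^2/2,|x|)$, both $\Delta(su)$ and $\Delta(h(s)-su)$ are $O(s^2)$. By (B.1), $D(h(s)/2)=O(s^2)$. By Lemma 1(c), the range of $H$ contains $L$ wherever $H$ exists. Hence the derivative of $\pi\circ\beta$ has rank $k$ almost everywhere on $\beta^{-1}(\mathcal M)$.

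*Step 2. Almost every $\xi$ is interior to its fiber.* By (3.1) and Step 1, $\beta^{-1}(b)$ is a convex subset of $\xi+L^\perp$. Let $A$ be the set of $\xi\in\beta^{-1}(\mathcal M)$ that are not interior to their fiber relative to this affine space. It is Borel, since containing a relative ball of a given radius is a relatively closed condition.

If $k=p$, then $A$ is empty. If $k=0$, it is the boundary of a convex set, and so is null. Otherwise the coarea formula for the Lipschitz map $\pi\circ\beta$ gives
$$\int_A\det(\pi H^2\pi')^{1/2}\,d\xi=\int_{\mathbb R^k}\mathcal H^{p-k}\big(A\cap(\pi\circ\beta)^{-1}(y)\big)\,dy,$$
where $\mathcal H$ is Hausdorff measure. Each set on the right lies in the boundary of a convex subset of a $(p-k)$-dimensional affine space, so the right side is zero. The integrand on the left is positive almost everywhere by Step 1. Hence $A$ is null.

*Step 3. Conclusion.* For $\xi\in\beta^{-1}(\mathcal M)\setminus A$, there is $r>0$ such that $\beta(\xi+\eta)=b$ for all $\eta\in L^\perp$ with $\|\eta\|\le r$. By (3.1), $(\lambda-\eta)'h\ge0$ whenever $b+h\in\mathcal C$. Thus
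$$D(h)\ge\lambda'h\ge r\operatorname{dist}(h,L)\ge r\|h^\perp\|.$$
By dominated convergence, $\tau_n\le E[\min\{\|w\|^2/(r^2n),\ \|w\|/r\}]\to0$. *Q.E.D.*

### C.3. Perturbations of the distribution

*Step 1. Choice of coordinates.* Fix $\theta^0$, with law $P=P_{\theta^0}$ and pseudo-true value $b^*$. The open set $O=\{(T,t):b^{*\prime}t>0\}$ has probability one. Call a set $I$ of $p$ indices *admissible* at $\theta^0$ if the functions $a_j$, $j\in I$, have compact support in $O$ and $E_0[\psi a_I']$ is nonsingular. Here $E_0$ is expectation under $P_0$.

An admissible set exists. Otherwise some $h\ne0$ has $E_0[h'\psi\,a_j]=0$ for all $a_j$ with compact support in $O$. Since $\psi$ is an integrable function of $(T,t)$, this forces $h'\psi=0$ almost surely, contradicting Assumption 2.

*Step 2. Local correspondence.* Adding $\vartheta\in\mathbb R^p$ to the coordinates $I$ of $\theta^0$ gives the family of Lemma 2, with $a=a_I/(1+\sum_j\theta_j^0a_j)$. The matrix $B(b^*)$ is nonsingular. Define
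$$\vartheta(\xi)=B(\beta(\xi))^{-1}\xi.$$
On a ball of radius $r$, this differs from $B(b^*)^{-1}\xi$ by a map with Lipschitz constant $O(r)$. It is therefore a bi-Lipschitz bijection between neighborhoods of zero.

Fix a small $\xi$ and let $\vartheta=\vartheta(\xi)$. By (B.2), the perturbed law has pseudo-true value $\beta(\xi)$ and multiplier $\lambda_\xi/c_\vartheta$. It has the same $w$ and $V$ as the tilted problem. Its density and $1/c_\vartheta$ both lie in $[1/2,2]$. Comparing the terms of (3.2), its excess criterion is at least $D_\xi/2$. Hence its value of $\tau_n$ is at most $8\tau_n(\xi)$.

Next, the map $\Upsilon(\bar\xi)=\bar\xi-B(\beta(\bar\xi))\vartheta$ is a small Lipschitz perturbation of the identity, and $\Upsilon(\xi)=0$. If $\beta$ is differentiable at $\xi$, then so is $\Upsilon$, with invertible derivative. By (B.2), $\beta_\vartheta(\eta)=\beta(\Upsilon^{-1}(c_\vartheta\eta))$ for small $\eta$. So $\beta_\vartheta$ is then differentiable at zero.

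Bi-Lipschitz maps preserve null sets and convergence in measure. By Lemma 3, on a neighborhood of $\theta^0$ in the coordinates $I$, the matrix $H$ exists almost everywhere and $\tau_n\to0$ in measure. Under the hypothesis of part (ii), Lemma 4 gives $\tau_n\to0$ almost everywhere on this neighborhood.

*Step 3. Globalization.* Let $\Omega_I$ be the Borel set of $\theta$ at which $I$ is admissible. These countably many sets cover the cube. Fix the coordinates outside $I$. The resulting slice of $\Omega_I$ is covered by countably many neighborhoods from Step 2.

By Fubini's theorem and dominated convergence, $H$ exists $\nu$-almost everywhere and $\tau_n\to0$ in $\nu$-measure. Under the hypothesis of part (ii), $\tau_n\to0$ $\nu$-almost everywhere, and Theorem 3 proves that part.

For part (i), every subsequence has a further subsequence along which $\tau_n\to0$ $\nu$-almost everywhere. Along it, $r_n(P_\theta)\to0$ almost everywhere by Theorem 3. Since $r_n$ is bounded, $\int r_n(P_\theta)\,d\nu\to0$. *Q.E.D.*
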